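# LEARNING SADDLE-POINT EQUILIBRIA OF STOCHASTIC TURN GAMES WITH AN OPTIMAL COMPETITIVE RATIO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Saddle-point exploration (SPE) terminates on finite zero-sum Markov turn games, but its analysis does not bound how much of a game it explores. We give algorithms whose exploration is bounded on each individual game. Let $K$ be the largest number of state-action pairs that remain reachable when one player's policy is fixed. Let OPT be the number of samples needed by the best procedure that is told the game in advance and only has to confirm its value. For stochastic games that end in finite time, we find an approximate saddle-point, with certified security levels, from $\tilde O(K\cdot\mathrm{OPT})$ samples. The factor $K$ is optimal, and the horizon enters the ratio only logarithmically. A simpler algorithm, whose ratio counts transitions instead of pairs, also covers discounted and average-reward games with cycles. On deterministic games its number of iterations is at most the size of the smallest restricted fixed point. There are games on which it draws $O(n)$ samples while SPE draws at least $n^2$.

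## 1 INTRODUCTION

This paper concerns two-player zero-sum turn games whose transitions are unknown and can only be sampled. Writing $J$ for the expected payoff of player $\mathsf P_1$, we seek policies $\pi_1,\pi_2$ and numbers $\ell,u$ such that

$$\ell\le\min_{\pi_2'}J(\pi_1,\pi_2'),\qquad \max_{\pi_1'}J(\pi_1',\pi_2)\le u,\qquad u-\ell\le\epsilon. \tag{1}$$

We call such a quadruple an *$\epsilon$-solution*. Its policies form an $\epsilon$-saddle-point, and $[\ell,u]$ contains the value of the game.

Anonymous (n.d.) observed that a saddle-point can be certified by a *restricted fixed point*: a Q-function that obeys the Bellman equation only on states reachable by a unilateral deviation. The main results of that paper (its Theorems 3 and 4) show that its SPE algorithm eventually stops with a solution. They do not bound the number of iterations, samples or explored states. In particular, they do not show that a game with a small restricted fixed point is cheap to solve.

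Our first contribution is a measure $\Gamma_\epsilon$ of the evidence needed to establish the value of a game. We show that $\Gamma_\epsilon=O(\mathrm{OPT}_\epsilon)$, where $\mathrm{OPT}_\epsilon$ is the sample complexity of the best procedure tailored to that game. We also bound $\Gamma_\epsilon$ in terms of the size of any restricted fixed point (Theorem 2).

Our second and main contribution is to solve every game at a cost of $\Gamma_\epsilon$ times the size of one best-response problem, up to logarithms. That size is $K$ when counted in state-action pairs and $\bar K$ when counted in transitions. Neither these numbers nor $\Gamma_\epsilon$ need be known.

| Games | Guarantee for SPE | Samples used here |
|---|---|---|
| Deterministic | finite termination | $2K\Gamma_\epsilon$ (Theorem 3) |
| Stochastic, ending in finite time | finite termination | $\tilde O(K\,\mathrm{OPT}_\epsilon)$ (Theorem 5) |
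| Discounted | by truncation of the horizon | $\tilde O(\bar K\,\mathrm{OPT}_\epsilon)$ (Theorem 4) |
| Average reward | not covered | $\tilde O(\bar K\,\mathrm{OPT}_\epsilon)$ (Theorem 4) |

In Theorem 5 the accuracy is $\epsilon+\eta$, at a cost polylogarithmic in $1/\eta$. The total number of states does not appear in any of the bounds, even inside a logarithm.

Finally, we show that no algorithm can guarantee a ratio $o(K)$ (Theorem 6), and that SPE does not satisfy our bounds (Proposition 1).

### RELATED WORK

*Worst-case sample complexity* bounds for zero-sum games are proportional to the total number of state-action pairs (Sidford et al., 2019; Feng et al., 2024). For reachability objectives, Ashok et al. (2019) give an anytime algorithm that uses a lower bound on the transition probabilities. Asadi et al. (2026) give bounds polynomial in the size of the game and in an expected time to reach the target.

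*Certificates for partially explored games* were introduced by Zhang & Sandholm (2020; 2021), from whom we take the use of a lower and an upper game. They prove that the cost of finding a certificate can be exponential in its size, so a second parameter such as $K$ is needed. Their algorithms explore where both players are optimistic. We freeze one optimistic player and explore all replies to it. Freezing a player is the device used by SPE and by Jin et al. (2022).

*Competitive evaluation of game trees* is the closest precedent. Charikar et al. (2002) and Cicalese & Laber (2011) found optimal deterministic ratios for AND/OR trees, game trees and monotone functions, with known structure and exact queries. Our deterministic argument is a version of the classical bound on decision-tree depth by a product of certificate sizes (see Buhrman & de Wolf, 2002). Fractional certificates also come from query complexity (Aaronson, 2008; Tal, 2013). To our knowledge, no competitive bound of the present kind was available for games with unknown stochastic transitions.

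In *instance-dependent pure exploration*, lower bounds are expressed by programs similar to $\Gamma_\epsilon$ (Garivier & Kaufmann, 2016). For a general identification problem on $n$ Gaussian arms, Chen et al. (2017) pay an overhead polynomial in $n$ and show that a factor $n$ can be necessary. In turn games we replace $n$ by $K$. Kaufmann & Koolen (2017) and Nameki et al. (2026) treat known trees with noisy leaves, and the finite-sample bound of the former has a term for every leaf. For single-player problems, see Wagenmaker & Foster (2023) and Al-Marjani et al. (2023).

## 2 ZERO-SUM TURN MARKOV GAMES

A game $G$ has finitely many states, divided into terminal states and sets $\mathcal S_1,\mathcal S_2$. Play starts at a nonterminal state $s_0$. At $s\in\mathcal S_i$, player $\mathsf P_i$ picks an action $a$ from a finite set $\mathcal A(s)$. The *pair* $z=(s,a)$ produces an *outcome* $o=(s',r)$ according to a finitely supported law $p_z$. The reward $r$ is always paid by $\mathsf P_2$ to $\mathsf P_1$. The payoff of a play is one of the following:

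- **(T)** the total reward, in a game where no play visits a nonterminal state twice;
- **(D)** the discounted reward, with a known discount factor;
- **(M)** the long-run average reward, taken as a lower limit.

Terminal states pay nothing under (T) and (D). Under (M) each pays an observable constant forever, so (M) includes reachability games. The games treated by SPE are of type (T) once their recurrent states are declared terminal (Anonymous, n.d., Proposition 2).

An algorithm may sample any pair whose state it has already seen. Seeing a state reveals whether it is terminal, its owner and its actions. The algorithm is given bounds $L(z)\le U(z)$ on the payoff of every play that starts with $z$. It is also given a lower bound $p_{\min}\in[0,1]$ on all positive outcome probabilities. The value $p_{\min}=0$ assumes nothing, and $p_{\min}=1$ means that the game is deterministic.

### 2.1 POLICIES AND SADDLE-POINTS

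A policy $\pi_i$ assigns an action to each state of $\mathcal S_i$. A saddle-point is a pair of policies that satisfies (1) with $\ell=u$. This common number is the value, $\operatorname{val}(G)$.

**Theorem 1** (Shapley, 1953; Liggett & Lippman, 1969). *Under (T), (D) or (M), every finite turn game has a saddle-point in deterministic stationary policies. These policies remain optimal against randomized opponents.* □

The theorem also applies when one player additionally chooses the law of each pair from a finite union of polytopes. To see this, insert after each pair a state of that player whose actions are the vertices. The doubled number of steps is compensated by rescaling the rewards and the discount factor.

### 2.2 SIZE OF A BEST-RESPONSE PROBLEM

Let $\mathcal Z(\pi_i)$ be the set of pairs that can occur in a play from $s_0$ in which $\mathsf P_i$ follows $\pi_i$. Define

$$K:=\max_{i,\pi_i}|\mathcal Z(\pi_i)|,\qquad \bar K:=\max_{i,\pi_i}\sum_{z\in\mathcal Z(\pi_i)}|\operatorname{supp}p_z|,\qquad c:=\min_{\text{saddle-points}}|\mathcal Z(\pi_1)\cup\mathcal Z(\pi_2)|.$$

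In a complete alternating binary tree with $n$ leaves, $K=\Theta(\sqrt n)$. By Theorem 2 of Anonymous (n.d.), the greedy policies of an absolutely summable restricted fixed point form a saddle-point. Hence $c$ is at most the number of pairs on which any such fixed point is required to satisfy the Bellman equation.

## 3 FRACTIONAL CERTIFICATES

For each pair $z$ we introduce two new outcomes $o^-(z)$ and $o^+(z)$, called *forfeits*. They end the game and give the play starting at $z$ the payoff $L(z)$ and $U(z)$, respectively. Let $\mathcal N(G)$ be the set of games obtained by replacing each $p_z$ with a law $p_z'$ on $\operatorname{supp}p_z\cup\{o^-(z),o^+(z)\}$ whose positive probabilities are at least $p_{\min}$.

A *verifier for $G$* is a randomized procedure that may depend on $G$ and may sample any pair. It may stop by announcing an interval of length $\epsilon$ or by giving up. We require that:

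1. in $G$, it announces an interval with probability at least $3/4$;
2. in each $G'\in\mathcal N(G)$, it announces an interval that misses $\operatorname{val}(G')$ with probability at most $1/4$.

We write $\mathrm{OPT}_\epsilon$ for the infimum, over verifiers, of the expected number of samples drawn in $G$.

Consider the usual classes of games with rewards in $[0,1]$, with $L,U$ the trivial bounds. There a forfeit amounts to entering an extra absorbing state with reward 0 or 1. Every algorithm that solves (1) on such a class with probability at least $3/4$ therefore gives a verifier. A verifier has the easier task, since it need not produce policies.

Let $h(p,p'):=1-\sum_o\sqrt{p(o)p'(o)}=\frac12\sum_o(\sqrt{p(o)}-\sqrt{p'(o)})^2$ be the squared Hellinger distance. A *fractional certificate* consists of an interval $[v_-,v_+]$ of length $\epsilon$ and weights $W_z\ge0$ such that

$$\sum_z W_z\,h(p_z,p_z')\ge1\qquad\text{for all }G'\in\mathcal N(G)\text{ with }\operatorname{val}(G')\notin[v_-,v_+]. \tag{2}$$

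Let $\Gamma_\epsilon$ be the infimum of $\sum_zW_z$ over fractional certificates.

**Theorem 2** (Size of fractional certificates).

*(a) For every game and every $\epsilon\ge0$, $\Gamma_\epsilon\le6400\,\mathrm{OPT}_\epsilon$.*

*(b) If $p_{\min}=1$, then $\Gamma_\epsilon\le c$ for every $\epsilon\ge0$.*

*(c) Under (T), if $|L|,|U|\le R$ and $\epsilon>0$, then $\Gamma_\epsilon\le(120R/\epsilon)^2c$.*

*(d) If $\epsilon>0$, then $\Gamma_\epsilon$ is finite under (T) and (D), and also under (M) when $p_{\min}>0$.* □

The proof is in Appendix A.1. In part (a), the weights are proportional to the verifier's expected sample counts. Our algorithms never compute a fractional certificate. It is used only to measure their progress.

## 4 CHALLENGER EXPLORATION ALGORITHMS

For a pair $z$, let $n_z$ be the number of stored samples, $O_z$ the set of outcomes among them and $\hat p_z$ their empirical law. Let $\hat{\mathcal Z}(\pi_i)\subset\mathcal Z(\pi_i)$ be the set of pairs reachable from $s_0$ through stored outcomes when $\mathsf P_i$ follows $\pi_i$. This set includes the unsampled pairs at which such paths end.

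A symbol $*$ stands for all outcomes outside $O_z$. Given $\delta\in(0,1)$, put $\beta:=12+10\log(\max\{N,1\}/\delta)$, where $N$ is the current total number of samples. The confidence set $\mathcal C_z$ consists of the laws $\mu$ on $O_z\cup\{*\}$ such that

$$\big|\sqrt{\mu(o)}-\sqrt{\hat p_z(o)}\big|\le\sqrt{\beta/n_z}\quad\forall o\in O_z,\qquad \mu(*)\le\beta|O_z|/n_z, \tag{3}$$

with $\mu(o)\ge p_{\min}$ on $O_z$ and $\mu(*)\in\{0\}\cup[p_{\min},1]$. If $n_z=0$, or if no such law exists, $\mathcal C_z$ contains only the point mass at $*$.

These sets define two interval models (cf. Givan et al., 2000) on the states seen so far. In the *lower game*, $*$ is read as $o^-(z)$ and $\mathsf P_2$ also chooses each $\mu_z\in\mathcal C_z$. In the *upper game*, $*$ is read as $o^+(z)$ and $\mathsf P_1$ makes this choice. Policies are extended arbitrarily to unseen states.

**Algorithm 1** Challenger exploration

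1. Set $m_z=n_z=0$ for all pairs.
2. Solve the lower game, obtaining its value $\ell$ and saddle-point policies $(\pi_1,\tilde\pi_2)$.
3. Solve the upper game, obtaining its value $u$ and saddle-point policies $(\tilde\pi_1,\pi_2)$.
4. If $u-\ell\le\epsilon$, return $(\pi_1,\pi_2,\ell,u)$.
5. Set $Z\leftarrow\hat{\mathcal Z}(\tilde\pi_1)\cup\hat{\mathcal Z}(\tilde\pi_2)$.
6. For each $z\in Z$, increase $m_z$ by one and sample $z$ until $n_z\ge m_z\max\{1,|O_z|\}$.
7. Go to line 2.

We count one *iteration* for each execution of line 6. SPE freezes the candidates it hopes to return, whereas Algorithm 1 freezes their *challengers* $\tilde\pi_1,\tilde\pi_2$. A successful challenger exhibits a plausible game with the wrong value that differs from $G$ only on $Z$. By (2), every fractional certificate must then put weight on poorly sampled pairs of $Z$.

Under (T), lines 2 and 3 are backward inductions and take time polynomial in the size of the explored part of the game. Under (D) and (M), they require solving a known turn game.

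### 4.1 DETERMINISTIC GAMES

**Theorem 3** (Algorithm 1 for deterministic games). *Let $p_{\min}=1$ and $\epsilon\ge0$. Under (T), (D) or (M), Algorithm 1 returns an $\epsilon$-solution after at most $\Gamma_\epsilon\le c$ iterations and $2K\Gamma_\epsilon$ samples.* □

Each iteration samples new pairs of total weight at least one. The details are in Appendix A.2.

### 4.2 STOCHASTIC GAMES

From now on we write $\Gamma:=1+\Gamma_\epsilon$, so that $\Gamma\le1+6400\,\mathrm{OPT}_\epsilon$.

**Theorem 4** (Algorithm 1 for stochastic games). *Consider (T), (D) or (M), with any $p_{\min}$ and any $\epsilon\ge0$. With probability at least $1-\delta$, the first two inequalities in (1) hold every time line 4 is reached. On the same event, if $\Gamma<\infty$, Algorithm 1 returns an $\epsilon$-solution after*

$$O\big(\Gamma\log^2(2\bar K\Gamma/\delta)\big)\ \text{iterations and}\ \ O\big(\bar K\Gamma\log^2(2\bar K\Gamma/\delta)\big)\ \text{samples}.$$

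*The constants are absolute.* □

The proof is also in Appendix A.2. No horizon, discount factor or mixing time enters the ratio, and no assumption on exploration or on the convergence of inner loops is needed.

### 4.3 STOCHASTIC GAMES WITH ARBITRARY BRANCHING

The number $\bar K$ can be of order $K^2$, or larger if rewards take many values. To replace it by $K$, we must avoid estimating the laws $p_z$. The difficulty is that value estimates depend on earlier exploration, and hence on the samples used to evaluate them. We bound the resulting overfitting in aggregate over a best-response problem, and locate it with small fresh samples.

Assume (T), with $p_{\min}=0$, plays of length at most $T$, and $|L|,|U|\le R$. Fix $\eta\in(0,R]$, and put $g:=\eta/(2T)$ and $\mathcal Q:=\{g,2g,\dots\}\cap(0,3R]$. For a random variable $X\ge0$ and a level $q>0$, define the *residual*

$$d(X,q):=\max\Big\{\mathrm E[f(X)-f(X)^2]\ :\ f(x)=\kappa\min\{\lambda(x-q),1\},\ \kappa\in[0,\tfrac12],\ \lambda\in[0,\tfrac1q]\Big\}. \tag{4}$$

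It lies in $[0,\frac14]$ and measures the evidence that one sample gives against the claim $\mathrm E X\le q$. It is a bounded analogue of the divergence of Honda & Takemura (2010). For a function $V$ on states that vanishes at terminal states, set

$$X_z^V:=\max\{r+V(s')-L(z),0\},\quad (s',r)\sim p_z,\qquad d_z(V,q):=d(X_z^V,q).$$

We write $\hat d_z$ for the same quantity under an empirical law, with $\hat d_z=0$ for an empty sample.

A *table* assigns a level $q_z\in\mathcal Q$ to each pair of a set $Z$. It represents the Q-function $L(z)+q_z$ on $Z$. Its value function is $V(s):=\max\{L(z)+q_z:z=(s,a)\in Z\}$, with $V(s):=R$ at nonterminal states that have no pair in $Z$.

Procedure 2 seeks a security level for $\mathsf P_1$. Its parameters are powers of two $\hat K,M$ and a number $\delta'\le1/10$. With $C_0$ a sufficiently large absolute constant, let

$$b:=\big\lceil C_0\log\big(4\hat KMTR/(\eta\delta')\big)\big\rceil,\qquad N_{\max}:=140M\hat Kb.$$

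**Procedure 2** Search and certification for $\mathsf P_1$

*Search.* Start with no stored samples, and repeat the following for $M$ rounds.

1. Consider the policies $\pi_2$ with $|\hat{\mathcal Z}(\pi_2)|\le\hat K$, and the tables on $Z=\hat{\mathcal Z}(\pi_2)$ for which the stored samples satisfy
$$\textstyle\sum_{z\in Z}n_z\hat d_z(V,q_z)\le2\hat Kb. \tag{5}$$
Choose one that minimizes $V(s_0)$. Record this minimum and the current counts $(n_z)$.
2. Draw $m\in\{1,2,4,\dots,M\}$ with $\mathrm P(m\ge2^j)=2^{-j}$.
3. For each $z\in Z$, draw $mb$ test samples. If they give $m\,\hat d_z(V,q_z)>2$, enlarge the stored sample from $n_z$ to $2n_z+1$ with new draws. Discard the test samples.

*Certification.*

4. Take the counts $(n_z)$ recorded with the largest minimum, and draw $bn_z$ fresh samples at each pair.
5. Using only these samples, proceed backward through the game. Let $q_z$ be the largest $q\in\mathcal Q$ with $n_z\hat d_z(\underline V,q)>1$, or 0 if there is none. Let $\underline V(s)$ be the maximum (on $\mathcal S_1$) or minimum (on $\mathcal S_2$) of $L(z)+q_z$ over the pairs at $s$.
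6. Return $\ell=\underline V(s_0)$ and a policy $\pi_1$ that attains the maxima.

The procedure aborts if step 1 has no solution, if the number of stored samples would exceed $N_{\max}$, or if the sum of the values of $m$ exceeds $10M(1+\log_2M)$. The version for $\mathsf P_2$ exchanges the players and negates the rewards. Step 1 is a global optimism step like that of Jin et al. (2022), and doubling the weight of violated constraints follows Clarkson (1995).

**Algorithm 3** For $\sigma=0,1,2,\dots$, and for each $(\hat K,M)$ with $\hat KM=2^\sigma$, run Procedure 2 independently $\lceil\log_2(4/\delta)\rceil$ times for each player. The $\nu$-th run overall uses $\delta'=\delta/(10\nu^2)$. Keep the best bounds $\ell,u$ found, with their policies, and stop when $u-\ell\le\epsilon+\eta$.

**Theorem 5** (Main result). *Consider a game as in this subsection, and any $\epsilon\ge0$ for which $\Gamma<\infty$. With probability at least $1-\delta$, Algorithm 3 returns an $(\epsilon+\eta)$-solution after*

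$$O\Big(K\,\Gamma\,\log^5\frac{2K\Gamma TR}{\eta\delta}\Big)$$

*samples. This is $\tilde O\big(K(1+\mathrm{OPT}_\epsilon)\big)$, and for $0<\epsilon\le R$ it is also $\tilde O(KcR^2/\epsilon^2)$.* □

The proof is in Appendix A.3. A stored sample is doubled with probability roughly proportional to its true residual $d_z$. The expected cost of a round is thus of order $\sum_zn_zd_z=\tilde O(K)$. Its expected progress is of order $\sum_zW_zd_z$, which is at least $1/4$ whenever the minimum in step 1 is below $v_-$.

## 5 TIGHTNESS RESULTS

### 5.1 LOWER BOUND

The next result shows that the factors $K$ and $\bar K$ above are optimal. Its construction is a noisy version of the standard one for AND/OR trees (cf. Charikar et al., 2002).

**Theorem 6** (Lower bound). *Let $1\le k\le n$ and $0<\epsilon\le1/4$. There is a family of two-step games on a common graph, with $K\le2n+1$, $\bar K\le2K$ and $\mathrm{OPT}_\epsilon=O(k/\epsilon^2)$, for which the following holds. Suppose an algorithm announces intervals of length less than $2\epsilon$, and errs with probability at most $1/4$ on every game with this graph and Bernoulli payoffs. If it announces within $N$ samples with probability at least $3/4$ on each member of the family, then*

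$$N\ge\frac{kn}{4096\,\epsilon^2}=\Omega(K\cdot\mathrm{OPT}_\epsilon).$$

*For deterministic games and exact values, the same holds with $\mathrm{OPT}_0\le2k+1$ and $N\ge kn/64$.* □

### 5.2 COMPARISON WITH EARLIER ALGORITHMS

**Proposition 1.** *For each $n$ there is a deterministic game that Algorithm 1 solves exactly with at most $12(n+1)$ samples, however ties are broken. When ties are broken in the order of the actions, each of the following samples at least $n^2$ distinct pairs before solving it exactly:*

*(i) tabular SPE, without its optional exploration step;*

*(ii) the rule that samples only the play in which both players act optimistically.* □

These two results are proved in Appendices A.4 and A.5.

## 6 CONCLUSIONS AND OUTLOOK

In stochastic turn games that end in finite time, finding a saddle-point costs at most $\tilde O(K)$ times as much as confirming a value known in advance, and this ratio is optimal. A small restricted fixed point therefore yields a provable bound on exploration.

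The results have three limitations. First, they use known payoff bounds, recognizable terminal states and the ability to sample again at a state already seen. Second, the product $K\Gamma$ can exceed the worst-case bounds on some games, although alternating with a worst-case optimal algorithm gives the smaller of the two costs up to a factor of two. Third, Procedure 2 searches over exponentially many tables. We do not know whether the ratio $\tilde O(K)$, as opposed to $\tilde O(\bar K)$, can be attained in polynomial time or in games with cycles.

## 7 REPRODUCIBILITY STATEMENT

The paper contains no experiments. The assumptions are stated in Sections 2–4, and all new results are proved in Appendix A.

## REFERENCES

S. Aaronson. Quantum certificate complexity. *J. Comput. Syst. Sci.*, 74(3), 2008.

A. Al-Marjani, A. Tirinzoni, and E. Kaufmann. Towards instance-optimality in online PAC reinforcement learning. arXiv:2311.05638, 2023.

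Anonymous. Reinforcement learning for saddle-point equilibria without full state exploration. Manuscript under double-blind review, n.d.

A. Asadi, K. Chatterjee, and P. Kebis. PAC learning in turn-based stochastic games with reachability objectives: A decentralized private approach via expected conditional distance. arXiv:2607.14877, 2026.

P. Ashok, J. Křetínský, and M. Weininger. PAC statistical model checking for Markov decision processes and stochastic games. In *CAV*, 2019.

H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theor. Comput. Sci.*, 288(1), 2002.

M. Charikar, R. Fagin, V. Guruswami, J. Kleinberg, P. Raghavan, and A. Sahai. Query strategies for priced information. *J. Comput. Syst. Sci.*, 64(4), 2002.

L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. In *COLT*, 2017.

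F. Cicalese and E. S. Laber. On the competitive ratio of evaluating priced functions. *J. ACM*, 58(3), 2011.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2), 1995.

S. Feng, M. Yin, Y.-X. Wang, J. Yang, and Y. Liang. Improving sample efficiency of model-free algorithms for zero-sum Markov games. In *ICML*, 2024.

D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. In *COLT*, 2016.

R. Givan, S. Leach, and T. Dean. Bounded-parameter Markov decision processes. *Artificial Intelligence*, 122, 2000.

J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. In *COLT*, 2010.

C. Jin, Q. Liu, and T. Yu. The power of exploiter: Provable multi-agent RL in large state spaces. In *ICML*, 2022.

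E. Kaufmann and W. M. Koolen. Monte-Carlo tree search by best arm identification. In *NeurIPS*, 2017.

T. M. Liggett and S. A. Lippman. Stochastic games with perfect information and time average payoff. *SIAM Review*, 11(4), 1969.

S. Nameki, A. Nakamura, J. Komiyama, and K. Tabata. An efficient algorithm for thresholding Monte Carlo tree search. arXiv:2601.22600, 2026.

L. S. Shapley. Stochastic games. *Proc. Natl. Acad. Sci.*, 39(10), 1953.

A. Sidford, M. Wang, L. F. Yang, and Y. Ye. Solving discounted stochastic two-player games with near-optimal time and sample complexity. arXiv:1908.11071, 2019.

A. Tal. Properties and applications of Boolean function composition. In *ITCS*, 2013.

A. Wagenmaker and D. J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. arXiv:2304.12466, 2023.

B. H. Zhang and T. Sandholm. Small Nash equilibrium certificates in very large games. In *NeurIPS*, 2020.

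B. H. Zhang and T. Sandholm. Finding and certifying (near-)optimal strategies in black-box extensive-form games. In *AAAI*, 2021.

## A TECHNICAL APPENDIX

### A.1 PROOF OF THEOREM 2

We need a form of the subadditivity of the Hellinger distance under adaptive sampling (cf. Foster et al., 2021). We include a proof.

**Lemma 1** (Change of measure). *Suppose a procedure stops in $G$ after finitely many samples in expectation, $N_z$ of them at $z$. Let $G'\in\mathcal N(G)$ and $x:=\sum_z\mathrm E_G[N_z]\,h(p_z,p_z')$. Then every event $E$ determined by the stopped transcript satisfies $\mathrm P_G(E)-\mathrm P_{G'}(E)\le10\sqrt x$.* □

*Proof.* Let $(z_t,o_t)$, $t\le\tau$, be the samples. Put
$$h_t=h(p_{z_t},p'_{z_t}),\qquad Y_t=\sqrt{p'_{z_t}(o_t)/p_{z_t}(o_t)}-1,\qquad D_t=\prod_{i\le t}(1+Y_i).$$
In $G$, given the past and $z_t$, the variable $Y_t$ has mean $-h_t$ and second moment at most $2h_t$. Since $\mathrm P_{G'}(E)\ge\mathrm E_G[D_\tau^2 1_E]$,
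$$\mathrm P_G(E)-\mathrm P_{G'}(E)\le2\,\mathrm E_G(1-D_\tau)_+.$$

Let $\rho$ be the smaller of $\tau$ and the first time that $D_t\ge2$. Then $(1-D_\tau)_+\le|D_\rho-1|$, and
$$D_\rho-1=\sum_{t\le\rho}D_{t-1}(Y_t+h_t)-\sum_{t\le\rho}D_{t-1}h_t.$$
The first sum is a stopped martingale with second moment at most $8x$. The second is nonnegative with mean at most $2x$. The difference of probabilities is thus at most $2\sqrt{8x}+4x$, which is at most $10\sqrt x$ for $x\le1$. For $x>1$ the claim is trivial. ∎

*Proof of Theorem 2.* Write $v=\operatorname{val}(G)$.

(a) Take a verifier with finite expected cost. Let $v_-$ be a median, in $G$, of the left endpoint of its interval, given that it announces one. Put $v_+=v_-+\epsilon$. The events that it announces a left endpoint $\ge v_-$, and one $\le v_-$, each have probability at least $3/8$ in $G$. The first is an error in $G'$ if $\operatorname{val}(G')<v_-$, and the second is an error if $\operatorname{val}(G')>v_+$. In either case Lemma 1 gives $10\sqrt x\ge1/8$. Hence $W_z=6400\,\mathrm E_G[N_z]$ satisfies (2).

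(b) Take a saddle-point attaining $c$, and let $W$ be the indicator of $Z^*=\mathcal Z(\pi_1)\cup\mathcal Z(\pi_2)$. If $G'$ agrees with $G$ on $Z^*$, both policies keep their security levels, so $\operatorname{val}(G')=v$. Otherwise $p_z$ and $p_z'$ are distinct point masses for some $z\in Z^*$, and $h(p_z,p_z')=1$. Any interval containing $v$ therefore works.

(c) Use the interval centered at $v$, and the weight $(120R/\epsilon)^2$ on $Z^*$. If $\operatorname{val}(G')<v-\epsilon/2$, play $\pi_1$ against an optimal policy of $\mathsf P_2$ in $G'$. The expected payoffs of this play in $G$ and $G'$ differ by more than $\epsilon/2$.

Partial sums of rewards in $G$ lie in $[-2R,2R]$, so payoffs in both games lie in $[-3R,3R]$. The two laws of the play are therefore at total variation distance at least $\epsilon/(12R)$. In $G$ the play uses only pairs of $Z^*$, each at most once. Lemma 1 gives $\sum_{z\in Z^*}h(p_z,p_z')\ge(\epsilon/(120R))^2$. The case $\operatorname{val}(G')>v+\epsilon/2$ is symmetric.

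(d) For fixed policies, $J$ is continuous on $\mathcal N(G)$ at $G$. This is immediate under (T) and (D). Under (M), $h(p_z,p_z')<p_{\min}/2$ forces equal supports, and the average reward of a finite Markov chain with fixed support is continuous in its probabilities. There are finitely many policies, so the value is continuous at $G$. Choose $x>0$ such that $\max_zh(p_z,p_z')<x$ implies $|\operatorname{val}(G')-v|\le\epsilon/2$, and take $W\equiv1/x$. ∎

### A.2 PROOFS OF THEOREMS 3 AND 4

Let $\bar p_z$ be the law obtained from $p_z$ by merging all outcomes outside $O_z$ into $*$.

**Lemma 2** (One iteration). *Suppose $\bar p_z\in\mathcal C_z$ for all $z$. Then the first two inequalities in (1) hold. If moreover $u-\ell>\epsilon$, then for every fractional certificate there are laws $\mu_z\in\mathcal C_z$, with $*$ read as a forfeit, such that*
$$\textstyle\sum_{z\in Z}W_z\,h(p_z,\mu_z)\ge1. \tag{6}$$ □

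*Proof.* Fix $\pi_2'$ and play $(\pi_1,\pi_2')$ in $G$. At the first outcome outside the corresponding $O_z$, replace the rest of the play by $o^-(z)$. This cannot raise the payoff. The result is a play of the lower game with laws $\bar p_z$, whose expected payoff is at least $\ell$. The bound $u$ is symmetric.

If $u-\ell>\epsilon$, then $\ell<v_-$ or $u>v_+$. By symmetry, assume the former. Let $(\mu_z)$ be the laws chosen by $\mathsf P_2$ at the saddle-point of the lower game. Define $G'\in\mathcal N(G)$ by using $\mu_z$ on $\hat{\mathcal Z}(\tilde\pi_2)$ and $p_z$ elsewhere. When $\mathsf P_2$ follows $\tilde\pi_2$ in $G'$, the play uses only pairs of $\hat{\mathcal Z}(\tilde\pi_2)$ and has the same law as in the lower game. Thus $\operatorname{val}(G')\le\ell<v_-$, and (2) gives (6). ∎

*Proof of Theorem 3.* With $p_{\min}=1$, we have $\mathcal C_z=\{p_z\}$ as soon as $z$ has been sampled, so Lemma 2 always applies. By (6), the previously unsampled pairs of $Z$ have total weight at least one in each iteration. These sets are disjoint across iterations, so there are at most $\sum_zW_z$ iterations. Each draws at most $2K$ samples. Take the infimum over certificates and use Theorem 2(b). ∎

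**Lemma 3** (Confidence sets). *With probability at least $1-\delta$, $\bar p_z\in\mathcal C_z$ for all pairs at all times.* □

*Proof.* The constraints involving $p_{\min}$ hold automatically, so we check (3). Consider the $j$-th distinct pair to be sampled. Given the history before its first sample, its samples are i.i.d. Fix their number $n$, and put $x=12+2\log(j^2n^3/\delta)$.

For $B\sim\mathrm{Bin}(n,p)$, the Chernoff bound and the inequality $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$ give $\mathrm P(|\sqrt B-\sqrt{np}|>y)\le2e^{-y^2}$. Given that the $i$-th sample equals $o$, the count of $o$ can be coupled to lie between $B$ and $B+1$, with $p=p_z(o)$. A union bound over $i$ shows that the first part of (3), with $x$ in place of $\beta$, fails with probability at most $2ne^{-(\sqrt x-1)^2}\le2ne^{-x/2}$.

Suppose the second part fails with $|O_z|=k$. Then $k<n/2$, and there are $k$ samples whose outcomes have total probability below $1-xk/n$ and include all other sampled outcomes. The probability of this is at most $\sum_{k\ge1}n^ke^{-xk/2}\le2ne^{-x/2}$.

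The sum of $4ne^{-x/2}$ over $j$ and $n$ is less than $\delta$. Finally, $j,n\le N$ implies $x\le\beta$. ∎

*Proof of Theorem 4.* Work on the event of Lemma 3, on which Lemma 2 gives the validity of $\ell$ and $u$. For a sampled pair and $\mu_z\in\mathcal C_z$, applying (3) to both $\mu_z$ and $\bar p_z$ gives
$$2h(p_z,\mu_z)=\sum_{o\in O_z}\big(\sqrt{p_z(o)}-\sqrt{\mu_z(o)}\big)^2+\bar p_z(*)+\mu_z(*)\le\frac{6\beta|O_z|}{n_z}\le\frac{6\beta}{m_z}.$$
Hence $h(p_z,\mu_z)\le6\beta/(m_z+1)$ for all pairs, including unsampled ones.

Line 6 maintains $n_z\le m_z|\operatorname{supp}p_z|$, so $k$ iterations draw at most $2k\bar K$ samples. Take a certificate of total weight at most $\Gamma$ and sum (6) over these iterations. Since $m_z$ increases whenever $z\in Z$,
$$k\le6\,\Gamma\,(1+\log k)\big(12+10\log(2k\bar K/\delta)\big).$$
This forces $k=O(\Gamma\log^2(2\bar K\Gamma/\delta))$. ∎

### A.3 PROOF OF THEOREM 5

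We first establish two facts about the residual, and then analyze the two phases of Procedure 2.

**Lemma 4** (Properties of the residual). *Let $X\ge0$ be a function of an outcome with finitely supported law $p$, and let $q>0$.*

*(i) If $\mathrm EX\le q$, then $d(X,q)=0$.*

*(ii) If $t\ge0$ and $0\le X'\le X+t$, then $d(X',q+t)\le d(X,q)$.*

*(iii) Add an outcome $o^-$ with $X(o^-)=0$. There is a law $p'$ on $\operatorname{supp}p\cup\{o^-\}$ with $\mathrm E_{p'}X\le q$ and $h(p,p')\le4d(X,q)$.* □

*Proof.* Part (i) follows from $f(x)\le\kappa\lambda(x-q)$. For (ii), parameters $\kappa,\lambda$ allowed at level $q+t$ are also allowed at level $q$, and $y-y^2$ is increasing for $y\le1/2$.

For (iii), we may assume $\mathrm EX>q$, since otherwise $p'=p$ works. Put $Y=\min\{\lambda(X-q),1\}$, which lies in $[-1,1]$ for $\lambda\le1/q$. The function $\Phi(\lambda)=\mathrm E[Y-Y^2]$ is continuous, and positive for small $\lambda>0$. Choose a zero of $\Phi$ in $(0,1/q]$ if there is one, and $\lambda=1/q$ otherwise. In both cases $a:=\mathrm EY\ge\mathrm EY^2$.

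Define $p'(o)=p(o)(1-Y(o))$ and $p'(o^-)=a$. This is a probability law. Since $(1-Y)\lambda(X-q)=(1-Y)Y$,
$$\mathrm E_{p'}[\lambda(X-q)]=\Phi(\lambda)-\lambda qa\le0,$$
because either $\Phi(\lambda)=0$, or $\lambda q=1$ and $\Phi(\lambda)\le a$.

The inequality $\sqrt{1-y}\ge1-y/2-y^2/2$ on $[-1,1]$ gives $h(p,p')=1-\mathrm E\sqrt{1-Y}\le a$. Taking $f=Y/2$ in (4) gives $d(X,q)\ge a/4$. ∎

**Lemma 5** (Concentration). *Fix $V$ with values in $[-R,4R]$, at most $k$ pairs, levels $q_z\in\mathcal Q$ and sample sizes $n_z\le n$. For independent samples, with probability at least $1-2e^{-x}$,*
$$\tfrac12\sum_zn_zd_z(V,q_z)-\Delta\ \le\ \sum_zn_z\hat d_z(V,q_z)\ \le\ 2\sum_zn_zd_z(V,q_z)+\Delta, \tag{7}$$
*where $\Delta=C\big(x+k\log(2nR/g)\big)$ and $C$ is an absolute constant.* □

*Proof.* Every $f$ in (4) satisfies $|f|\le1/2$, so $\phi=f-f^2$ satisfies $\phi^2\le\frac94f^2$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
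$$\log\mathrm Ee^{\phi/5}\le\tfrac15\mathrm E[f-\tfrac12f^2],\qquad \log\mathrm Ee^{-\phi/5}\le-\tfrac15\mathrm E[f-\tfrac32f^2].$$

For the lower bound, take at each pair half of the maximizer in (4). Then $\mathrm E[f-\frac32f^2]\ge d_z/2$, and the Chernoff bound gives the claim with $\Delta=5x$.

For the upper bound, every $f$ satisfies $\mathrm E[f-\frac12f^2]=2\,\mathrm E[f/2-(f/2)^2]\le2d_z$. Hence, for a fixed choice of one $f$ per pair, the sum of $\phi$ over all samples exceeds $2\sum_zn_zd_z+5y$ with probability at most $e^{-y}$.

We have $|r|\le2R$, so $0\le X_z^V\le7R$, and also $\lambda\le1/g$. A grid of $O(n^2R/g)$ values of $(\kappa,\lambda)$ therefore approximates every $\phi$ uniformly within $1/n$. A union bound over the product of these grids completes the proof, since the approximation adds at most $k$. ∎

In what follows we use that $\log N_{\max}=O(\log(\hat KM)+\log b)$. Taking $C_0$ large thus makes $b$ exceed any fixed multiple of $\log(N_{\max}R/(g\delta'))$.

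For counts $n=(n_z)$, define an ideal, noise-free version of step 5. Proceeding backward, let $q_z^n$ be the largest $q\in\mathcal Q$ with $n_zd_z(V^n,q)>4$, or 0 if there is none. Let $V^n(s)$ be the maximum (on $\mathcal S_1$) or minimum (on $\mathcal S_2$) of $L(z)+q_z^n$ over the pairs at $s$. The function $V^n$ depends on the samples only through the counts.

**Lemma 6** (Certification). *Suppose step 4 is reached with counts $n$. For any $\hat K$ and $M$, with conditional probability at least $1-\delta'$,*
$$V^n(s_0)\le\ell\le\min_{\pi_2}J(\pi_1,\pi_2).$$ □

*Proof.* The game is acyclic, so the values of $\underline V$ at the successors of $z$ are independent of the fresh samples at $z$. Apply Lemma 5 with one pair and $bn_z$ samples. A union bound over at most $N_{\max}$ pairs and all $q\in\mathcal Q$ gives, with probability at least $1-\delta'$,
$$\tfrac12n_zd_z(\underline V,q)-1\le n_z\hat d_z(\underline V,q)\le2n_zd_z(\underline V,q)+1. \tag{8}$$

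By the right inequality and Lemma 4(i), $q_z\le\mathrm EX_z^{\underline V}$. Let $V^{\pi_1}(s)$ be the security level of $\pi_1$ from $s$. Every outcome of $z$ satisfies $r+V^{\pi_1}(s')\ge L(z)$. If $\underline V\le V^{\pi_1}$ at the successors of $z$, then
$$L(z)+q_z\le\mathrm E\max\{r+\underline V(s'),L(z)\}\le\mathrm E[r+V^{\pi_1}(s')].$$
Backward induction gives $\underline V\le V^{\pi_1}$.

Now suppose $\underline V\ge V^n$ at the successors of $z$, and $q_z^n>0$. Lemma 4(ii) gives $n_zd_z(\underline V,q_z^n)>4$, so the left inequality in (8) gives $q_z\ge q_z^n$. Backward induction gives $\underline V\ge V^n$. ∎

**Lemma 7** (Search). *Fix a fractional certificate of total weight at most $\Gamma$. If $\hat K\ge K$ and $M\ge960\,\Gamma b$, then with probability at least $6/10$ the procedure reaches step 4 with counts satisfying $V^n(s_0)\ge v_--\eta/2$.* □

*Proof.* *Step 1: two events.* Each reachable state of $\mathsf P_2$ has at most $K$ actions, because all of them belong to $\mathcal Z(\pi_1)$ for a suitable $\pi_1$. A set $\mathcal Z(\pi_2)$ is specified by at most $K$ successive choices of an action, so there are at most $K^K$ such sets.

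View the stored samples at each pair as a prefix of an i.i.d. sequence. Let $\mathcal E_1$ be the event that (7) holds with $\Delta=\hat Kb$ for every table on a subset of some $\mathcal Z(\pi_2)$, with its own value function, and for all counts up to $N_{\max}$. There are at most $\big(K(|\mathcal Q|+1)(N_{\max}+1)\big)^K$ cases.

Let $\mathcal E_2$ be the event that each of the at most $M\hat K$ tests in step 3 satisfies $\frac12md_z-1\le m\hat d_z\le2md_z+1$. By Lemma 5, each of the two events fails with probability at most $\delta'/(2M)$.

Below, $d_z$ without arguments denotes the true residual of the table chosen in the current round. On $\mathcal E_2$, a stored sample is enlarged whenever $md_z>6$, unless the procedure aborts, and only when $md_z>1/2$. The number $m$ is drawn after the table is chosen, so conditionally on the past,
$$\mathrm P(md_z>\tfrac12)\le2d_z,\qquad \mathrm P(md_z>6)\ge\frac{d_z}{12}-\frac1M. \tag{9}$$

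*Step 2: comparison with the ideal values.* We claim that on $\mathcal E_1$, in every round, the minimization in the procedure is feasible and its minimum is at most $V^n(s_0)+\eta/2$, where $n$ is the current count vector.

By Lemma 4(i) and the induction used in Lemma 6, $L(z)+q_z^n$ is at most the true optimal Q-value of $z$. In particular $q_z^n\le2R$. Let $\pi_2$ attain the minima defining $V^n$, and let $t(s)\le T$ be the length of the longest play from $s$. On $\mathcal Z(\pi_2)$, consider the table
$$q_z=q_z^n+t(s)g\in\mathcal Q,\qquad z=(s,a).$$

Its value function equals $V^n+tg$ on the states reachable under $\pi_2$. Therefore $X_z^V\le X_z^{V^n}+(t(s)-1)g$. Lemma 4(ii) and the maximality of $q_z^n$ give
$$n_zd_z(V,q_z)\le n_zd_z(V^n,q_z^n+g)\le4.$$
On $\mathcal E_1$ it follows that $\sum_zn_z\hat d_z(V,q_z)\le8K+\hat Kb\le2\hat Kb$.

Now restrict the table to $\hat{\mathcal Z}(\pi_2)$. This changes neither $V(s_0)$ nor $V$ at any stored successor of a retained pair, and it removes only nonnegative terms from the sum. The restricted table satisfies (5), and $t(s_0)g\le\eta/2$. This proves the claim.

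*Step 3: cost.* Call a round *regular* if $\sum_{z\in Z}n_zd_z\le6\hat Kb$. This property is determined before $m$ is drawn. By (5) and (7), all rounds are regular on $\mathcal E_1$. In a regular round, (9) gives
$$\mathrm E\Big[\sum_{z\in Z:\,md_z>1/2}(n_z+1)\ \Big|\ \text{past}\Big]\le2\sum_{z\in Z}(n_z+1)d_z\le14\hat Kb.$$
By Markov's inequality, the total of these sums over regular rounds exceeds $N_{\max}$ with probability at most $1/10$. On $\mathcal E_1\cap\mathcal E_2$, this total bounds the number of stored samples requested.

Since $\mathrm Em\le1+\log_2M$, the limit on the sum of the values of $m$ is also exceeded with probability at most $1/10$.

*Step 4: progress.* Call a round *low* if its table has $V(s_0)<v_-$. In a low round, define $G'\in\mathcal N(G)$ by applying Lemma 4(iii) to $(X_z^V,q_z)$ at each $z\in Z$ and leaving the other pairs unchanged. Then
$$\mathrm E_{p_z'}[r+V(s')]\le L(z)+q_z\qquad\forall z\in Z.$$

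No play of $G'$, from any state, pays more than $R$, because $o^-$ cannot raise a payoff. Moreover, if a state of $\mathsf P_1$ has one pair in $Z$, then all its pairs are in $Z$. Backward induction shows that $\mathsf P_1$ obtains at most $V(s)$ from $s$ against $\pi_2$ in $G'$. Hence $\operatorname{val}(G')<v_-$, and (2) gives $\sum_{z\in Z}W_zd_z\ge1/4$. By (9), in a low round,
$$\mathrm E\Big[\sum_{z\in Z:\,md_z>6}W_z\ \Big|\ \text{past}\Big]\ge\frac1{48}-\frac\Gamma M\ge\frac1{96}. \tag{10}$$

On $\mathcal E_2$, a given pair satisfies $md_z>6$ in at most $\log_2(N_{\max}+1)+1$ rounds, since each time $n_z+1$ doubles or the procedure aborts. Outside $\mathcal E_2$, an event of probability at most $1/M$, the sums in (10) total at most $M\Gamma$. Their expected total over all rounds is thus at most $\Gamma(\log_2(N_{\max}+1)+2)\le\Gamma b$.

The expected number of low rounds is therefore at most $96\Gamma b\le M/10$. So the probability that there are $M$ low rounds is at most $1/10$.

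*Step 5: conclusion.* The exceptional events have total probability at most $\delta'+3/10\le4/10$. Outside them, the search completes and some round is not low. The largest recorded minimum is then at least $v_-$, and Step 2 gives the claim. ∎

*Proof of Theorem 5.* By Lemma 6, all returned security levels are valid, except with probability $\sum_\nu\delta/(10\nu^2)<\delta/2$. The abort rules limit each run to $O(\hat KMb^2)$ samples.

In stage $\sigma$ we have $b=O(\sigma+\log(2TR/(\eta\delta)))$. Put $\Lambda=\log(2K\Gamma TR/(\eta\delta))$. Some stage with $2^\sigma=O(K\Gamma\Lambda)$ then includes parameters with $K\le\hat K\le2K$ and $M\ge960\Gamma b$.

By Lemmas 6 and 7, each run for $\mathsf P_1$ with these parameters returns $\ell\ge v_--\eta/2$ with probability at least $1/2$. All its repetitions fail with probability at most $\delta/4$. Symmetrically, some run returns $u\le v_++\eta/2$, except with probability $\delta/4$.

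With probability at least $1-\delta$, the algorithm therefore stops by the end of that stage with an $(\epsilon+\eta)$-solution. It has then drawn $O\big(2^\sigma(\sigma+1)b^2\log(4/\delta)\big)=O(K\Gamma\Lambda^5)$ samples. The last two bounds follow from Theorem 2(a) and (c). ∎

### A.4 PROOF OF THEOREM 6

Put $v=1/2+\epsilon$, $L=0$ and $U=1$. At $s_0$, $\mathsf P_2$ either ends the game with a Bernoulli$(v)$ payoff or selects a row $i\in\{1,\dots,k\}$. Player $\mathsf P_1$ then selects a column $j\in\{1,\dots,n\}$. The payoff is Bernoulli$(v)$ if $j=\theta_i$, and Bernoulli$(1/2-\epsilon)$ otherwise. Every such game $G_\theta$ has value $v$, $K\le2n+1$ and $\bar K\le2K$.

*A verifier.* For each action at $s_0$, generate plays in which $\mathsf P_1$ follows $\theta$. Continue until their payoffs $x_t$ satisfy
$$\sum_t\big(2\epsilon(x_t-v+\epsilon/2)-\epsilon^2/2\big)\ge\log4.$$
If the mean payoff is at most $v-\epsilon/2$, this happens with probability at most $1/4$, by Hoeffding's lemma and Ville's inequality. In $G_\theta$ the drift is $\epsilon^2/2$, so Wald's identity gives an expected duration $O(1/\epsilon^2)$.

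Also run the mirrored test, against $v+\epsilon/2$, on the action that ends the game. When all $k+2$ tests have stopped, announce $[v-\epsilon/2,v+\epsilon/2]$. If this interval misses $\operatorname{val}(G')$, then some particular test stops in $G'$ with probability at most $1/4$. Thus $\mathrm{OPT}_\epsilon=O(k/\epsilon^2)$.

*The lower bound.* Draw $\theta$ uniformly and cut the algorithm off after $N$ samples. Let $E$ be the event that it announces an interval containing $v$, so that $\mathrm P(E)\ge1/2$. Some row $i$ receives at most $N/k$ samples in expectation. Also cut the algorithm off before it exceeds $8N/k$ samples in that row. By Markov's inequality, we still have $\mathrm P(E)\ge3/8$.

Let $G_\theta^0$ be $G_\theta$ with every mean in row $i$ set to $1/2-\epsilon$. Its value is $v-2\epsilon$, so $E$ has probability at most $1/4$ in it. This game does not depend on $\theta_i$. Averaged over $\theta$, it therefore samples the entry $(i,\theta_i)$ at most $8N/(kn)$ times in expectation.

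Since $\mathrm{kl}(\frac12-\epsilon,\frac12+\epsilon)\le16\epsilon^2$, the chain rule, Pinsker's inequality and Jensen's inequality give
$$\frac18\le\sqrt{\frac12\cdot\frac{8N}{kn}\cdot16\epsilon^2}.$$
This is the stated bound.

For deterministic games, replace the two means by 1 and 0. A verifier checks the $2k+1$ pairs used above. The runs in $G_\theta$ and $G_\theta^0$ coincide until $(i,\theta_i)$ is sampled, so $1/8\le8N/(kn)$. ∎

### A.5 PROOF OF PROPOSITION 1

At $s_0$, $\mathsf P_2$ either stops with payoff $-1/2$ or moves to a state $x$ of $\mathsf P_1$. At $x$, the first $n$ actions lead to states $y_1,\dots,y_n$ of $\mathsf P_2$, and the last action stops with payoff $-1/2$. Each $y_i$ has $n$ actions that end the game. The last pays $-1$ and the others pay $+1$. Take $L=-1$ and $U=1$.

Stopping at $s_0$ and at $x$ is a saddle-point, so $c\le3$. Since $K=2n+2$, Theorem 3 gives the bound $12(n+1)$. A policy of $\mathsf P_1$ that does not stop at $x$ has security level $-1$, so every exact solution stops at $x$.

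(i) SPE initializes its Q-function to zero, with entries expressed from the viewpoint of the player to move. The entry for stopping at $x$ is never positive, and that action loses ties. It becomes greedy only when all other entries at $x$ are negative, which requires a sample of the last action at every $y_i$.

That action is first sampled in one of two ways. It may be sampled in an inner loop that tries every action at $y_i$. Otherwise it is the greedy action of $\mathsf P_2$ while its entry is still zero, in which case all earlier actions at $y_i$ have already been sampled. Either way, all $n^2$ pairs at the states $y_i$ are sampled.

(ii) An optimistic $\mathsf P_2$ tries the actions at $y_i$ in order, since each untried action has lower bound $-1$. The upper bound of $y_i$ stays at 1 until the last of them is tried. An optimistic $\mathsf P_1$ therefore tries stopping at $x$ only after all $n^2$ pairs have been sampled. Until then the lower bound at $s_0$ is $-1$, so no solution is certified. ∎
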